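# Separating Selection from Autoregression in Every Generation Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting independent bits by pairwise criteria produces an Ising model, and such data are often modeled one conditional at a time. Does some generation order always make this cheap, once a small loss per variable is tolerated? Known lower bounds concern exact representation or a prescribed order. We show that the answer is no. We construct Ising models on $N$ spins, with bounded degree and bounded couplings, for which every Bayesian network with $o(N^2)$ edges incurs KL divergence $\Omega(N)$, whatever its order. This result is unconditional, and both rates are optimal. If exponentially hard local one-way functions exist, the same construction forces a loss of $\Omega(N)$ on every polynomial-size autoregressive model, even one that chooses each next position from the values generated so far. The graphs of these models can nevertheless be learned from $O(\log N)$ samples.

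## 1 Introduction

Many sequences are shaped by criteria that a finished object must meet. Two lines of a poem must rhyme, and two distant residues of a protein must fit together. Each criterion involves few positions, so the distribution has a short description. An autoregressive model describes it differently, by a conditional law for each position given those already generated. It matters how much longer this second description must be.

Zheng et al. (2024) showed that selection and direct causation leave different patterns in sequential data. A direct relation makes the later variable a collider, whereas selection ties two variables without making either one the effect. They used this difference to identify selection, and suggested that autoregressive models of selected data may be needlessly complicated. Whether the complication is unavoidable is a separate question. A modeler can reorder the variables, drop weak dependencies, or let the model choose its order while generating.

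Earlier work leaves this question open. Exact factorizations of sparse models can need quadratically many edges in every order (Lipton et al., 1979). Recent work uses the interaction graph to choose good orders (Biswal et al., 2026) and to determine the context needed for exact representation (arXiv:2612.40083). These bounds do not carry over to approximation. Under strong spatial mixing, a bounded number of parents suffices even on an expander. For Gaussian models with Laplacian precision, sparse approximate factorizations exist at any interaction strength (Kyng and Sachdeva, 2016).

On the computational side, Lin et al. (2021) separated energy-based from autoregressive models assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, for worst-case prefixes in the left-to-right order. Vadhan and Zheng (2012) proved a KL gap for predicting the input of a one-way function after its output, but this gap vanishes in the reverse order. Ghio et al. (2024) predicted failures of autoregressive sampling by methods of statistical physics. Kim et al. (2025) identified hard subproblems in masked diffusion and showed empirically that adaptive orders can avoid them.

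In this paper, we prove that for some sparse selection structures no order helps. We first give an unconditional quadratic lower bound for Bayesian networks (Theorem 1). We then treat arbitrary circuits with adaptive orders, under a cryptographic assumption (Theorem 2). To our knowledge, these are the first bounds giving a constant loss per variable in every order for Ising models of bounded degree and strength.

Both results use one construction, whose selection pairs, like those of Zheng et al., have no direction. We store each piece of a random seed at an address determined by the output computed from that seed. Direct relations would form a cycle here, while selection pairs do not. As a result, every order reveals almost all of the output before it reveals much of the seed.

## 2 Preliminaries

The observed variables are $\mathbf X=(X_1,\dots,X_N)$. They are binary except in Section 4. Logarithms have base 2, $H$ is entropy, and $h$ is the binary entropy function.

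**Definition 1** (Bounded Selection Model). Draw the $X_t$ independently. For each edge $\{s,t\}$ of a graph, independently set a selection variable $S_{st}$ to 1 with probability $\psi_{st}(X_s,X_t)$. The model is the law $P$ of $\mathbf X$ given that every $S_{st}=1$. It is *$\Delta$-bounded* if the graph has degree at most $\Delta$ and all initial and acceptance probabilities are at least $1/\Delta$.

These are the Ising models with bounded degree, couplings and fields. We call their variables spins.

**Definition 2** (Bayesian Network). A Bayesian network is a law $Q(x)=\prod_t Q_t(x_t\mid x_{\mathrm{Pa}(t)})$ on a directed acyclic graph over $\mathbf X$. The conditionals are arbitrary.

**Definition 3** (Adaptive Autoregressive Model). Such a model is a Boolean circuit that reads the positions and values generated so far. It outputs an unused position and, in binary, the probability that its value is 1. Running it $N$ times defines a law $Q$. Its size is the size of the circuit.

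**Definition 4** (Local Map). A map $f:\{0,1\}^n\to\{0,1\}^m$ is *$d$-local* if each output $f_j$ is a function of a nonempty set $I_j$ of at most $d$ inputs, and each input lies in at least one and at most $d$ of these sets. In particular, $n/d\le m\le dn$.

The excess log-loss of $Q$ on data from $P$ is $\mathrm{KL}(P\|Q)$. We also use the overlap $\mathrm{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. By Jensen's inequality, both KL divergences are at least $-2\log\mathrm{BC}(P,Q)$. The total variation distance is at least $1-\mathrm{BC}(P,Q)$.

## 3 Inapproximability of Selection Structure

Can every bounded selection model be approximated, with loss $\varepsilon N$, by a small autoregressive model in a suitable order?

We answer this for Bayesian networks (Section 3.1) and for adaptive models (Section 3.2). We then give other representations of the hard models (Section 3.3) and outline their construction (Section 3.4).

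One picture underlies both proofs. A seed $u$ is mapped to $y=f(u)$ by a local map. Block $j$ of the sequence stores the few seed bits $u_{I_j}$ at an *address* given by many output bits $y_{\Gamma_j}$. All other addresses in the block hold zeros. A block is *hit* when a spin at its true address is revealed.

### 3.1 Inapproximability Without Computational Assumptions

**Theorem 1.** *There are constants $\Delta,c>0$ and, for infinitely many $N$, a $\Delta$-bounded selection model $P$ on $\{0,1\}^N$ such that every Bayesian network $Q$ with at most $cN^2$ edges satisfies*
$$\mathrm{KL}(P\|Q)\ge cN.$$

**Proof (Intuition and Sketch).** The full proof is in Appendix B.2. Take $f$ linear, with six times as many outputs as inputs, such that every small set of outputs is uniform. Stop the order when a small fraction of the blocks have been hit. Their addresses cover nearly all of $y$, while little of the seed has been touched. To a conditional with few parents, $y$ still looks uniform. We show that the network therefore pays about $m/3$ bits or more for this prefix, whose entropy is at most about $m/6$.

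**Discussion on Assumptions.** The order and the parents may be chosen with full knowledge of $P$, and computation is unrestricted. The law $P$ has full support, so the gap does not come from forbidden configurations. The probability of passing all selections is exponentially small. This is necessary: if it were $2^{-\varepsilon N}$, the unselected product law would have loss at most $\varepsilon N$.

**Implications.** Both rates are optimal. A complete network represents $P$ exactly, and the uniform law has loss at most $N$ with no edges. In the worst case, then, reordering and truncating the exact factorization save only a constant factor.

### 3.2 Inapproximability With Adaptive Orders

A neural model may read its whole context and decide where to generate next. To cover such models we need a hardness assumption.

**Condition 1** (Local One-Way Functions). There are constants $d,\gamma>0$ and a size bound $s(n)$ with the following property. For infinitely many $n$, some $d$-local map $f$ on $\{0,1\}^n$ satisfies
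$$\Pr_u\big[f(A(f(u)))=f(u)\big]\le 2^{-\gamma n}$$
for every circuit $A$ of size at most $s(n)$, where $u$ is uniform.

**Theorem 2.** *Under Condition 1, there are constants $\Delta,C,c>0$ such that the following holds for every sufficiently large $n$ in the condition. There is a $\Delta$-bounded selection model $P$ on $N=\Theta(n)$ bits for which every adaptive autoregressive model $Q$ of size at most $s(n)/N^C$ satisfies*
$$\mathrm{BC}(P,Q)\le 2^{-cN}.$$
*Hence both KL divergences are at least $2cN$, and the total variation distance is at least $1-2^{-cN}$.*

**Proof (Intuition and Sketch).** The full proof is in Appendix B.3. The first hit in a block shows a 1 with probability at least $1/3$, and a 1 discloses the address. Any order therefore discloses almost all of $y$ after few hits. Given a challenge $y$, an inverter guesses the contents of the few hit blocks, feeds the resulting prefix to $Q$, and lets $Q$ finish. If $Q$ overlaps appreciably with $P$, the completion contains a preimage of $y$ too often.

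**Discussion on Assumptions.** Goldreich's (2000) function on a regular expander is the standard candidate for Condition 1, with $s(n)=2^{\Omega(n)}$; see also Applebaum (2017). Any superpolynomial $s$ already covers all polynomial-size models. Removing all assumptions would require a major circuit lower bound, because polynomial-size circuits for $\#\mathrm P$ would approximate every Ising conditional to high precision.

**Implications.** The theorem covers fixed orders, learned deterministic orders, and rules that unmask the most confident position. For a randomized order it applies to each outcome of the randomness, and so bounds the loss averaged over orders. With uniformly random orders, that average is the training objective of a time-independent masked diffusion model (see Kim et al., 2025).

The marginal law of a sampler with long hidden randomness is a different object, which we consider next.

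### 3.3 Alternative Representations of the Hard Models

Our models have the form $P\propto2^{-\beta E}$ for a quadratic energy $E$. Both theorems hold for every sufficiently large constant $\beta$, with $c$ independent of $\beta$.

**Proposition 1.**

*(i) The models in both theorems are approximated, with loss $O(N\beta^{-1}\log\beta)$, by a bounded-degree model with independent latent confounders and no direct relations.*

*(ii) In Theorem 2, any mixture of at most $2^{cN}$ adaptive models of the stated size has loss at least $cN$.*

The proof is in Appendix B.4. Linearly many latent bits are thus sufficient to reduce the loss to a small fraction of the gap. Under Condition 1 they are also necessary.

The selection structure itself is easy to learn. The graph of a bounded-degree Ising model, with bounded parameters and nonzero couplings bounded away from zero, can be recovered from $O(\log N)$ samples in $\tilde O(N^2)$ time (Klivans and Meka, 2017). Our models meet these conditions.

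### 3.4 Construction

The construction has three stages, with details in Appendix A.

1. **Addresses.** Choose the sets $\Gamma_j$ so that any $\delta m$ of them cover almost all outputs. This way of spreading symbols follows Alon et al. (1992).
2. **Storage.** Store each bit as $z_1+z_2-z_3$ for a random binary triple. Each spin of the triple is 1 with probability at least $1/3$, whichever bit is stored.
3. **Selection.** Express consistency by quadratic penalties, as is usual in Ising encodings (Lucas, 2014). Stored bits are linear in the spins, so no auxiliary spin exposes the seed.

The linear map used for Theorem 1 is a standard expander-based generator, as in Mossel et al. (2006). Our treatment of revealed seed bits adapts the closure arguments of Alekhnovich et al. (2005).

## 4 Illustration

With a larger alphabet and hard selection, the mechanism has a short proof. The gap can then be any constant multiple of the entropy.

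**Proposition 2.** *For every integer $\rho\ge1$ there are $c>0$ and, for infinitely many $N$, a pairwise selection model $P$ of bounded degree and alphabet with $H(P)=N/\rho$, on which every Bayesian network with at most $cN^2$ edges has expected log-loss at least $N/2$.*

*Proof.* Take $B$ and $\alpha$ from Lemma 3, and $\Gamma_j$ and $K$ from Lemma 1 with $\delta=\alpha/14$. Let $N=m=\rho n$, let $u$ be uniform, and put $y=Bu$ and $X_j=(u_{I_j},y_{\Gamma_j})$.

This law has entropy $n$. It arises from independent tokens by selecting on two kinds of criteria: copies of a seed bit agree, and each copy of $y_k$ equals the parity of the seed bits in $X_k$. Each criterion involves at most two tokens.

Let $T$ be the first $\lceil\delta m\rceil$ tokens of a topological order. Let $L$ be their seed coordinates, and let $J=J(L)$ be as in Lemma 4. For large $m$, we have $|L|\le6\delta m$ and $|J|\le12\delta m$.

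Consider a token in $T$ with at most $\delta m/K$ parents. Apply Lemma 4(b) to the union of $J$ with the output coordinates of this token and its parents. The token's output bits that lie outside $J$ and in no earlier token are uniform given the parents, so each costs a full bit.

If there are at most $\delta^2m^2/K^2$ edges, at most $\delta m/K$ tokens have more parents than this. The log-loss is therefore at least $(1-\delta)m-12\delta m-\delta m\ge m/2$. ∎

## 5 Conclusion

Sparse pairwise selection can impose a constant loss per variable on autoregressive models in every order. The loss is unconditional for Bayesian networks with subquadratically many edges. Under local one-way functions, it extends to efficient models with adaptive orders.

The results are worst-case, and the constants in the binary construction are extremely poor. It remains open whether the same gap occurs in natural families, such as low-temperature spin glasses on random regular graphs.

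## Appendix A. Complete Construction

Fix a $d$-local map $f:\{0,1\}^n\to\{0,1\}^m$ and a constant $\delta\in(0,1/20)$. For $T\subseteq[m]$, write $I(T)=\bigcup_{j\in T}I_j$, and define $\Gamma(T)$ likewise.

**Stage One: Addresses.**

**Lemma 1.** *Let $K=\lceil2/\delta^2\rceil$. There are nonempty sets $\Gamma_1,\dots,\Gamma_m\subseteq[m]$ of size at most $K$, with each element in at most $K$ sets, such that $|\Gamma(T)|>(1-\delta)m$ whenever $|T|\ge\delta m$.*

*Proof.* Let $\Gamma_j$ be the set of images of $j$ under $K$ independent uniform permutations. Fix sets $T,U$ of size at least $\delta m$. One permutation maps $T$ outside $U$ with probability at most $(1-\delta)^{\delta m}\le e^{-\delta^2m}$. A union bound over $T,U$ gives failure probability at most $4^me^{-2m}<1$. ∎

**Stage Two: Storage.** Block $j\in[m]$ consists of a spin $Y_j$ and the spins
$$Z_{j,\mu,v,a},\qquad \mu\in\{0,1\}^{\Gamma_j},\quad v\in\{0,1\}^{I_j},\quad a\in\{1,2,3\}.$$
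A block has at most $b=1+3\cdot2^{d+K}$ spins, so $m\le N\le bm$. A spin $Z_{j,\mu,v,a}$, or the triple containing it, is *active* if $\mu=Y_{\Gamma_j}$. Define the integers
$$w_{j,v}=\sum_\mu\big(Z_{j,\mu,v,1}+Z_{j,\mu,v,2}-Z_{j,\mu,v,3}\big).$$
The triples with $z_1+z_2-z_3$ equal to 0 and to 1 are, respectively,
$$A_0=\{000,101,011\},\qquad A_1=\{100,010,111\}.$$
For each coordinate, both sets contain a triple with a 1 in that coordinate.

**Stage Three: Selection.** Let $E=\sum_jE_j$, where $\operatorname{dist}$ is Hamming distance and
$$
\begin{aligned}
E_j={}&\sum_{\mu,v,a}Z_{j,\mu,v,a}\operatorname{dist}(\mu,Y_{\Gamma_j})+\sum_vw_{j,v}(w_{j,v}-1)+\Big(\sum_vw_{j,v}-1\Big)^2\\
&+\Big((-1)^{Y_j}-\sum_v(-1)^{f_j(v)}w_{j,v}\Big)^2\\
&+\sum_{k\ne j}\ \sum_{i\in I_j\cap I_k}\Big(\sum_v(-1)^{v_i}w_{j,v}-\sum_{v'}(-1)^{v'_i}w_{k,v'}\Big)^2.
\end{aligned}
$$
Every summand is a nonnegative integer. Choose constants $\eta\in(0,1/2)$ and $\beta$ with
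$$h(\eta)+b\eta\le\delta/16,\qquad \beta\ge3b(K+1)/\eta,\tag{1}$$
and let $P(x)\propto2^{-\beta E(x)}$.

Both $\operatorname{dist}(\mu,Y_{\Gamma_j})$ and $(-1)^{Y_j}=1-2Y_j$ are affine in the spins. Thus $E$ is quadratic, its coefficients are bounded integers, and each spin occurs in boundedly many monomials. Normalize the unary factors of $2^{-\beta E}$ to obtain initial laws, and scale each pairwise factor to have maximum 1. This exhibits $P$ as a $\Delta$-bounded selection model, with $\Delta$ depending only on $d,\delta,\beta$.

Let $\Omega=\{x:E(x)=0\}$ be the set of *ground states*. In a configuration, call block $j$ *faulty* if $E_j>0$. Call it *damaged* if $j$ or some member of $\Gamma_j$ is faulty. Let $D$ be the set of damaged blocks, so that $|D|\le(K+1)E$.

**Lemma 2.**

*(a) The ground states are exactly the following configurations. Choose a seed $u$, set $Y=f(u)$, set all inactive spins to 0, and choose the active triple $(j,v)$ from $A_{\mathbf 1[v=u_{I_j}]}$. A ground state determines its seed, and all seeds have equally many ground states.*

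*(b) Every configuration agrees with some ground state on all undamaged blocks.*

*(c) $P(x)\le1/|\Omega|$ for all $x$, and $P(|D|>\eta m)\le2^{-2N}$.*

*Proof.* Suppose $E_j=0$. The first term forces the inactive spins of block $j$ to vanish. The next two make $w_{j,\cdot}$ the indicator of a single $v^j$. The fourth gives $Y_j=f_j(v^j)$. The fifth makes the $v^j$ of any two nonfaulty blocks agree on shared coordinates.

Hence some seed $u$ has $u_{I_j}=v^j$ for all nonfaulty $j$, and $Y$ agrees with $f(u)$ at all those indices. When no block is faulty, this gives the form in (a). Conversely, configurations of that form have zero energy. The remaining claims in (a) hold because the $I_j$ cover $[n]$ and $|A_0|=|A_1|$.

For an undamaged block we also have $Y_{\Gamma_j}=f(u)_{\Gamma_j}$, which proves (b).

The normalizing constant of $P$ is at least $|\Omega|\ge1$. This gives the first claim of (c), and
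$$P(|D|>\eta m)\le2^{N-\beta\eta m/(K+1)}\le2^{-2N}$$
by (1). ∎

## Appendix B. Proofs

Throughout, $m$ is sufficiently large in terms of the constants.

### B.1 Two Lemmas on Sparse Linear Maps

**Lemma 3.** *Let $\rho\ge1$ be an integer, $n$ a multiple of 5, $m=\rho n$, and $\alpha=1/(30000\rho^2)$. There is $B\in\mathbb F_2^{m\times n}$, with row weight 5 and column weight $5\rho$, in which every set of $r\le\alpha m$ rows sums to a vector of weight at least $r$.*

*Proof.* Split the columns into five equal groups. Independently for each group, assign the rows to its columns uniformly at random, with $5\rho$ rows per column.

Fix $r$ rows and reveal their $5r$ entries in turn. An entry is a *repeat* if its column has already appeared. This has conditional probability at most $5\rho r/(m-r)\le10\rho r/m$. So the probability that some $r$ rows have at least $2r$ repeats is at most
$$(em/r)^r\,2^{5r}\,(10\rho r/m)^{2r}\le(8700\rho^2\alpha)^r\le0.3^r.$$
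These bounds sum to less than 1. With fewer than $2r$ repeats, fewer than $4r$ entries lie in columns that appear more than once. At least $r$ columns then appear exactly once. ∎

Let $I_j$ be the support of row $j$. For $L\subseteq[n]$, let $\mathcal R(L)$ be the family of sets of at most $\alpha m$ rows whose sum is supported in $L$. Let $J(L)$ be the union of these sets. It is monotone in $L$.

**Lemma 4.** *Write $J=J(L)$.*

*(a) If $|L|\le\alpha m/2$, then $|J|\le2|L|$.*

*(b) Let $u$ be uniform and $y=Bu$. If $J\subseteq R$ and $|R|\le\alpha m$, then $y_R$ is uniform, and $y_{R\setminus J}$ is independent of $(u_L,y_J)$.*

*Proof.* (a) By Lemma 3, members of $\mathcal R(L)$ have size at most $|L|$. The symmetric difference of two members has size at most $\alpha m$, so it is again a member. Thus $\mathcal R(L)$ is a linear space. A uniform member contains each element of $J$ with probability $1/2$, so $|J|/2\le|L|$.

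(b) The rows in $R$ are linearly independent by Lemma 3, so $y_R$ is uniform. Two families of linear forms in $u$ are independent if their spans meet only in zero. Suppose a nonempty $R_1\subseteq R\setminus J$ sums to a combination of rows $R_2\subseteq J$ and unit vectors in $L$. Then $R_1\cup R_2\in\mathcal R(L)$, contradicting $R_1\cap J=\emptyset$. ∎

### B.2 Proof of Theorem 1

Apply Appendix A to $f(u)=Bu$, with $\rho=6$ and $\delta=10^{-8}$. Then $n=m/6$ and $40\delta\le\alpha$. Let $Q$ have at most $\delta^2m^2/K$ edges, and number the spins in a topological order of $Q$.

In the chain rule for $\mathrm{KL}(P\|Q)$, term $t$ is at least $H(X_t\mid X_{\mathrm{Pa}(t)})-H(X_t\mid X_{<t})$, which is nonnegative. Hence, for every $\tau$,
$$\mathrm{KL}(P\|Q)\ge\sum_{t\le\tau}H(X_t\mid X_{\mathrm{Pa}(t)})-H(X_{\le\tau}).\tag{2}$$

**Stage One: Separating the seed from the damage.** A vector $\xi\in\mathbb F_2^n$ *shifts* a configuration as follows. It adds $B\xi$ to $Y$, and it moves the value at $(j,\mu,v,a)$ to $(j,\mu+(B\xi)_{\Gamma_j},v+\xi_{I_j},a)$.

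A shift preserves the first three terms of $E_j$. In the last two, it at most changes the sign of an expression being squared. So it preserves every $E_j$, the set $D$, and the law $P$. It sends ground states with seed $u$ to ground states with seed $u+\xi$.

We can therefore sample $\mathbf X\sim P$ in three steps.

1. Draw a configuration from $P$, take a seed $u^0$ supplied by Lemma 2(b), and shift by $u^0$. Let $\theta$ record $D$ and the resulting contents of the damaged blocks.
2. Shift by an independent uniform $u$, and put $y=Bu$.
3. In each undamaged block, redraw each active triple $(j,v)$ independently and uniformly from $A_{\mathbf 1[v=u_{I_j}]}$.

The total shift $u^0+u$ is independent of the initial draw, so the law after step 2 is $P$. Step 3 changes no $E_j$. It resamples uniformly within a class of configurations on which $P$ is constant, so it also preserves $P$.

In this representation, $u$ is independent of $\theta$. The undamaged blocks are those of a uniform ground state with seed $u$. The damaged blocks are functions of $\theta$ and $u_{L_0}$, where $L_0=I(D\cup\Gamma(D))$.

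Call $\theta$ *typical* if $|D|\le\eta m$. By (1), there are at most $2^{\delta m}$ typical values, out of at most $2^{2N}$ values in all. Lemma 2(c) gives
$$H(\theta)\le\delta m+2.\tag{3}$$
For typical $\theta$, the damaged blocks contain at most $\delta m$ spins, and $|L_0|\le5(K+1)\eta m\le5\delta m$.

**Stage Two: Choosing the prefix.** Give each position $t$ a *shadow* $W_t$, a function of $y$:
$$W_t=y_j\ \text{ if }X_t\text{ is }Y_j,\qquad W_t=\mathbf 1[y_{\Gamma_j}=\mu]\ \text{ if }X_t\text{ is }Z_{j,\mu,v,a}.$$
For a set $V$ of positions, let $T(V)$ be the set of blocks that have a $Z$-spin in $V$ with shadow 1. It is a function of $W_V$. Write $T_t=T([t])$.

Let $H^*$ and $\mathbb E^*$ refer to the experiment in which $y$ is uniform on $\{0,1\}^m$. The mean $\mathbb E^*|T_t|$ rises from 0 to $m$ in steps of at most 1. Choose $\tau$ with
$$2\delta m\le\mathbb E^*|T_\tau|\le2\delta m+1.$$

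Whether $j\in T_\tau$ depends only on $y_{\Gamma_j}$. Each $\Gamma_j$ meets at most $K^2$ of the address sets, so $|T_\tau|$ has variance at most $K^2m$ under uniform $y$. By Chebyshev's inequality, with probability $1-o(1)$ in that experiment,
$$\delta m\le|T_\tau|\le3\delta m.\tag{4}$$

Each $y_{\Gamma_j}$ is also uniform when $y=Bu$, by Lemma 4(b). So $|T_\tau|$ has the same mean in both experiments. Given $\theta$ and $u$, the prefix $X_{\le\tau}$ is determined by the active triples of the blocks in $T_\tau$. A block has 32 such triples, which contribute entropy at most $32\log3<51$. With (3),
$$H(X_{\le\tau})\le H(\theta)+n+51(2\delta m+1)\le m/6+103\delta m+O(1).\tag{5}$$

**Stage Three: The cost of one conditional.** Condition on a typical $\theta$. Define
$$J_t=J\big(L_0\cup I(T_t)\big),\qquad F_t=(W_{\le t},y_{J_t}),\qquad g_t=H^*(W_t\mid F_{t-1})\le1.$$
Suppose position $t$ lies in an undamaged block and its parent set $V$ has size at most $\delta m/K$. We claim that
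$$H(X_t\mid X_V)\ge g_t/3.\tag{6}$$

Let $L=L_0\cup I(T(V))$, which is a function of $W_V$. Generate each active triple in step 3 from an independent uniform label in $\{1,2,3\}$, using enumerations of $A_0$ and $A_1$. If $X_t$ is $Z_{j,\mu,v,a}$, choose both enumerations to begin with a triple whose coordinate $a$ is 1. This choice does not affect the law of $\mathbf X$.

Given all labels, $X_V$ is a function of $(W_V,u_L)$. Indeed, in an undamaged block a $Y$-spin equals its shadow, and a $Z$-spin is zero unless its shadow is 1. In that last case the seed bits of its block lie in $L$. Damaged blocks depend only on $u_{L_0}$.

Moreover, $X_t=W_t$ whenever the label of $(j,v)$ is 1, and always if $X_t$ is a $Y$-spin. The labels are independent of $u$. Conditioning on them gives
$$H(X_t\mid X_V)\ge\tfrac13H(W_t\mid W_V,u_L)\ge\tfrac13H(W_t\mid W_V,u_L,y_{J(L)}).\tag{7}$$

Fix a value $\zeta$ of $W_V$. This fixes $L$, with $|L|\le10\delta m$, so $|J(L)|\le20\delta m$. Let $R$ consist of $J(L)$ and all coordinates of $y$ on which $W_V$ and $W_t$ depend. Then $|R|\le21\delta m+K\le\alpha m$.

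By Lemma 4(b), $u_L$ is independent of $y_R$ given $y_{J(L)}$. Both $W_V$ and $W_t$ are functions of $y_R$, so
$$H(W_t\mid W_V=\zeta,u_L,y_{J(L)})=H(W_t\mid W_V=\zeta,y_{J(L)}).$$
The right side and the probability of $W_V=\zeta$ depend only on the law of $y_R$, which is uniform. Averaging over $\zeta$ shows that the last entropy in (7) equals $H^*(W_t\mid W_V,y_{J(L)})$. Since $J(L)\subseteq J_{t-1}$, the conditioning variables are functions of $F_{t-1}$. This proves (6).

**Stage Four: Summing the costs.** The sets $J_t$ increase with $t$, and $J_t$ is determined by $W_{\le t}$. The chain rule gives
$$H^*(F_t)-H^*(F_{t-1})\le g_t+\mathbb E^*|J_t\setminus J_{t-1}|,\qquad H^*(F_0)=|J_0|.$$
Each value of $W_{\le\tau}$ fixes $y$ on $\Gamma(T_\tau)$, so it has probability at most $2^{-|\Gamma(T_\tau)|}$ under uniform $y$. Therefore
$$\sum_{t\le\tau}g_t\ge H^*(W_{\le\tau})-\mathbb E^*|J_\tau|\ge\mathbb E^*|\Gamma(T_\tau)|-\mathbb E^*|J_\tau|.$$

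On the event (4), Lemma 1 gives $|\Gamma(T_\tau)|\ge(1-\delta)m$. Also $|L_0\cup I(T_\tau)|\le20\delta m\le\alpha m/2$, so $|J_\tau|\le40\delta m$. Hence
$$\sum_{t\le\tau}g_t\ge(1-41\delta-o(1))m.$$

At most $\delta m$ positions have more than $\delta m/K$ parents, and at most $\delta m$ lie in damaged blocks. Drop these and apply (6) to the rest. Now average over $\theta$, which is typical with probability $1-o(1)$. Since conditioning reduces entropy, we obtain under $P$
$$\sum_{t\le\tau}H(X_t\mid X_{\mathrm{Pa}(t)})\ge\tfrac13(1-43\delta-o(1))m.$$

All error terms are uniform in $Q$. Together with (2) and (5), this gives $\mathrm{KL}(P\|Q)\ge m/7$. Since $N\le bm$, the theorem holds with $c=\min\{\delta^2/(Kb^2),\,1/(7b)\}$. ∎

### B.3 Proof of Theorem 2

Apply Appendix A to the map $f$ of Condition 1. Choose $\delta<1/20$ so small that
$$\lambda:=h(7\delta)+21\cdot2^d\delta\quad\text{satisfies}\quad\lambda+\delta\le\gamma/(2d).$$
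Let $P_0$ be uniform on $\Omega$. By Lemma 2(a), under $P_0$ the seed is uniform and the active triples are independent and uniform given the seed. We first bound $\mathrm{BC}(P_0,Q)$.

**Stage One: Every order discloses the output early.** Reveal a ground state $x$ in the order that $Q$ chooses along it. A block is *hit* once one of its active spins is revealed. It is *exposed* once one of its $Z$-spins is revealed to be 1.

Let $k=\lceil\delta m\rceil$, and let $\pi(x)$ be the history at the first time $k$ blocks are exposed. This time exists, because every block contains a triple from $A_1$. Two facts follow.

- The stopping rule depends only on the history, so the possible histories $\pi$ are prefix-free. Write $Q(x)=Q(\pi(x))\,Q(x\mid\pi(x))$, where the two factors are the products of the step probabilities before and after stopping. Then $\sum_\pi Q(\pi)\le1$.
- An exposed block $j$ discloses $Y_{\Gamma_j}$. By Lemma 1, each $\pi$ is compatible with at most $2^{\delta m}$ values of $Y$ under $P_0$.

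Call $x\in\Omega$ *good* if at most $6k$ blocks are hit in $\pi(x)$. Before a block is hit, the history does not depend on its active triples. So, given the seed and the history, the first hit in a block shows a 1 with probability at least $1/3$.

If $x$ is not good, fewer than $k$ of the first $6k$ such hits show a 1. Stochastic domination and the Chernoff bound give
$$P_0(\text{not good})\le\Pr[\mathrm{Bin}(6k,1/3)<k]\le e^{-k/4}.\tag{8}$$

**Stage Two: An inverter.** On input $y$, proceed as follows.

1. Guess a uniform set of $6k$ blocks, and uniform values for their active spins.
2. Form a string with $Y=y$, the guessed values at those spins, and zeros elsewhere.
3. Reveal this string in the order chosen by $Q$ until $k$ blocks are exposed. Fail if this never happens.
4. Sample the remaining spins from $Q$. If the result is a ground state, output its seed.

Fix a good $x$ whose $Y$-part $y(x)$ equals $y$. We have $6k\le7\delta m$, and a block has at most $3\cdot2^d$ active spins. So with probability at least $2^{-\lambda m}$, the guessed set contains all blocks hit in $\pi(x)$ and the guessed values agree with $x$.

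In that case step 3 produces $\pi(x)$. Step 4 then produces $x$ with probability $Q(x\mid\pi(x))$, and the output is a preimage of $y$. Different $x$ give disjoint events. Hence the success probability $p$ on input $f(u)$ satisfies
$$p\ge2^{-\lambda m}\sum_{x\text{ good}}P_0(Y=y(x))\,Q(x\mid\pi(x)).\tag{9}$$

The random choices can be drawn independently of $y$. By averaging, they can be fixed without reducing the success probability. The resulting circuit has size at most $N^{O(1)}$ times the size of $Q$. For a large enough constant $C$, Condition 1 gives $p\le2^{-\gamma n}\le2^{-\gamma m/d}$.

**Stage Three: Bounding the overlap.** The two facts in Stage One give
$$\sum_{x\in\Omega}P_0(x\mid Y=y(x))\,Q(\pi(x))=\sum_\pi Q(\pi)\sum_yP_0(\pi\mid Y=y)\le2^{\delta m},\tag{10}$$
where $y$ ranges over the image of $f$.

The product of the summands in (9) and on the left of (10) is $P_0(x)Q(x)$. By Cauchy–Schwarz,
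$$\sum_{x\text{ good}}\sqrt{P_0(x)Q(x)}\le\sqrt{2^{(\lambda+\delta)m}p}\le2^{-\gamma m/(4d)}\le2^{-\delta m/2}.$$
By (8) and Cauchy–Schwarz, the other ground states contribute at most $e^{-k/8}$. Therefore
$$\mathrm{BC}(P_0,Q)\le2\cdot2^{-\delta m/8}.\tag{11}$$

**Stage Four: Passing to bounded couplings.** Let $\mathcal E$ be the set of strings in $\{0,1\}^N$ supported on at most $\eta m$ blocks. By (1), $|\mathcal E|\le2^{\delta m/16}$.

For $z\in\mathcal E$, the law $Q^z(x)=Q(x\oplus z)$ is an adaptive autoregressive model whose size exceeds that of $Q$ by at most a factor $N^{O(1)}$. After enlarging $C$, (11) applies to every $Q^z$.

By Lemma 2(b), every configuration with $|D|\le\eta m$ has the form $x\oplus z$ with $x\in\Omega$ and $z\in\mathcal E$. By Lemma 2(c), $P(x\oplus z)\le P_0(x)$, and the remaining configurations contribute at most $2^{-N}$ to the overlap. Hence
$$\mathrm{BC}(P,Q)\le2^{-N}+\sum_{z\in\mathcal E}\mathrm{BC}(P_0,Q^z)\le2^{-N}+2\cdot2^{-\delta m/16}\le2^{-\delta m/20}.$$
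The theorem follows with $c=\delta/(20b)$. ∎

### B.4 Proof of Proposition 1

(i) Put $q=b(K+1)/\beta\le1/2$. Let $Q$ draw a uniform ground state and flip each spin independently with probability $q$. Its latent variables are the seed bits and the labels of the triples. They are independent, each affects boundedly many spins, and each spin depends on boundedly many of them.

The normalizing constant of $P$ is at least 1, so $\beta\,\mathbb E_P[E]\le H(P)\le N$. By Lemma 2(b),
$$\mathbb E_P\operatorname{dist}(\mathbf X,\Omega)\le b(K+1)\,\mathbb E_P[E]\le qN.$$
We also have $Q(x)\ge q^{\operatorname{dist}(x,\Omega)}(1-q)^N/|\Omega|$ and $P(x)\le1/|\Omega|$. Thus
$$\mathrm{KL}(P\|Q)\le N\big(q\log(1/q)+2q\big)=O(N\beta^{-1}\log\beta).$$

(ii) For a mixture with weights $p_1,\dots,p_M$ and $M\le2^{cN}$, Theorem 2 gives
$$\mathrm{BC}\Big(P,\sum_ip_iQ_i\Big)\le\sum_i\sqrt{p_i}\,\mathrm{BC}(P,Q_i)\le\sqrt M\,2^{-cN}\le2^{-cN/2}.$$
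The loss is therefore at least $cN$. ∎
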